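\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sP}{\mathsf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\fh}{\mathfrak h}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Multihead drifting does not converge globally:\\ unstable targets and travelling waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
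\maketitle

\begin{abstract}
Multihead drifting trains a one-step generator by averaging smoothed score differences over a continuum of bandwidths. St\'ephanovitch and Aamari proved that its population flow converges exponentially near the uniform and Gaussian reference laws, and asked for a global theory. We show that global convergence fails. For each of their two flows, every maximal bandwidth and every bounded nonincreasing weighting of the scales, some smooth target is an unstable equilibrium. For the Ornstein--Uhlenbeck flow this happens for strongly log-concave targets in every dimension $d\ge2$. On tori of large dimension we also construct solutions that translate rigidly and stay at a fixed distance from the target forever. The cause is a single first-order term, which disappears when the heads are transported along the probability flow of the target.
\end{abstract}

\section{Introduction}

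Drifting models~\cite{deng} train a generator by moving its samples along a kernel field that attracts them to the data and repels them from each other. St\'ephanovitch and Aamari~\cite{SA} showed that, at a fixed bandwidth, the resulting population flow is slow because it barely sees high frequencies. Their remedy, \emph{multihead drifting}, averages the normalized field over all smoothing scales $s\in[0,S]$. They proved exponential convergence when the target is a small $C^{2,1}$ perturbation of a reference law.

Data distributions are not such perturbations. The first open direction in~\cite[Section~5.1]{SA} is therefore a global theory, for instance through a Lyapunov functional. Their experiments suggest that the benefit of multiple heads persists far from the reference law. Scale averaging also damps high frequencies at every smooth positive target on the torus, so the obstruction they found is gone. The question is whether another one remains:
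\begin{quote}
\emph{Once all scales are visible to the velocity field, does every smooth target attract the population flow?}
\end{quote}
It does not, even if the flow starts arbitrarily close to the target.

\begin{theorem}[Informal]
For every maximal scale, multihead drifting has smooth targets that are unstable equilibria, including log-concave ones. On tori of large dimension it has solutions that keep a constant positive distance from the target. No bounded nonincreasing reweighting of the scales prevents this.
\end{theorem}

\subsection{The multihead flow and its linearization}

\subsubsection{The population flow}
We consider three models: the heat semigroup on $\T^d=(\R/2\pi\mathbb Z)^d$, the Ornstein--Uhlenbeck (OU) semigroup on $\R^d$, and the heat semigroup on $\R^d$. The first two are those of~\cite[Theorems~2 and~3]{SA}. The third is drifting with ordinary Gaussian kernels. We write $\sP_s=e^{s\mathsf L}$ with $\mathsf L=\Delta-\varkappa\,x\cdot\nabla$, where $\varkappa=1$ for OU and $\varkappa=0$ otherwise. The reference measure $\mathsf m$ is the standard Gaussian $\gamma$ for OU and Lebesgue measure otherwise, normalized on the torus.

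A \emph{weight} is a function $w(s)=\nu((s,\infty))$, where $\nu\neq0$ is a finite positive measure on some interval $(0,S]$. Up to null sets, these are all the nonzero bounded nonincreasing functions with compact support. We put $w_0=w(0)$. The uniform average of~\cite{SA} is $\nu=\delta_S/S$.

A probability measure $\rho^\star\propto e^a\mathsf m$ is a \emph{regular target} if $a$ is smooth and its derivatives of positive order are bounded. Set
\[
K_sf=\frac{\sP_s(e^af)}{\sP_s(e^a)},\qquad c_s=\nabla\log\sP_s(e^a),\qquad \psi_s[h]=\log K_s(e^h).
\]
For $\rho_t\propto e^{h_t}\rho^\star$, the multihead flow is
\begin{equation}\label{eq:flow}
\partial_t\rho_t=\nabla\cdot\bigl(\rho_tW[h_t]\bigr),\qquad W[h]=\int_0^\infty w(s)\nabla\psi_s[h]\,\dd s .
\end{equation}
The scale equation is $\partial_s\psi_s=\mathsf L\psi_s+2c_s\cdot\nabla\psi_s+|\nabla\psi_s|^2$. Since $\int w\,\partial_s\psi_s\,\dd s=\int(\psi_s-h)\,\nu(\dd s)$, it turns~\eqref{eq:flow} into
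\begin{equation}\label{eq:h}
\begin{gathered}
\partial_th=W[h]\cdot\nabla h-w_0h+G[h],\\
G[h]=\int\psi_s\,\nu(\dd s)+\int w(s)\bigl((c_0-2c_s)\cdot\nabla\psi_s-|\nabla\psi_s|^2\bigr)\dd s .
\end{gathered}
\end{equation}
Its linearization at $h=0$ is $\partial_th=\cL h$, where
\begin{equation}\label{eq:L}
\cL=-w_0+M,\qquad M=\int K_s\,\nu(\dd s)+T,\qquad T=\int w(s)(c_0-2c_s)\cdot\nabla K_s\,\dd s .
\end{equation}
Without $T$, the operator $\cL$ would be a Markov generator. The term $T$ vanishes at the reference law and is perturbative in~\cite{SA}.

\subsubsection{Notation}
We write $\|f\|$ for the supremum norm and $[f]=\|\nabla f\|$. Functions on the torus are identified with periodic functions. The space $C_b$ consists of bounded continuous functions, and $C_b^\infty$ is the Fr\'echet space of bounded smooth functions with bounded derivatives. Let $\mathcal X$ be the space of bounded $C^1$ functions with bounded, uniformly continuous gradient, normed by $\|f\|+[f]$. Solutions of~\eqref{eq:h} are continuous curves in $\mathcal X$; they exist locally and are unique (Lemma~\ref{lem:lwp}).

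\subsection{Contributions and paper organization}

\subsubsection{Main results}

\paragraph{Smooth targets can be unstable.}
Theorem~\ref{thm:unstable} gives unstable targets in all three models. It excludes a Lyapunov functional valid for all regular targets. For these targets, the score convergence proved locally in~\cite{SA} fails from a generic smooth initial law.

\paragraph{The flow can miss the target forever.}
Theorem~\ref{thm:wave} constructs travelling waves on the torus, along which the relative entropy is a positive constant. In high dimension they can be almost singular with respect to the target (Corollary~\ref{cor:tensor}).

\paragraph{The same heads can be made globally stable.}
Proposition~\ref{prop:transport} gives an autonomous rule on the torus that converges for every smooth positive target, at a rate independent of the target.

\subsubsection{Related work}
The closest work is~\cite{SA}. We use its scale equation and its idea of integrating by parts in the scale. It also shows that a single Gaussian head is not a Wasserstein gradient, which by itself says nothing about stability. The score form of Gaussian drifting appears in~\cite{weber,lai}. Gretton et al.~\cite{gretton} distinguish it from the gradient of the smoothed entropy and exhibit slow mass transfer between distant modes. The Fourier analysis of~\cite{brown} treats the target as locally flat, an approximation in which $T$ is absent.

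At high frequency the multihead flow behaves like the gradient flow of the Coulomb discrepancy. That flow converges globally and exponentially on the torus under positivity assumptions~\cite{BV,CCCF}, so our results separate the two dynamics.

Several tools are classical. The passage from linear to nonlinear instability combines an invariant cone with a bootstrap in the style of Guo and Strauss~\cite{GS}. The winding-number argument for travelling waves is a form of the Hopf bifurcation theory of Alexander--Yorke and Ize~\cite{AY,IV}; we prove the version we need. The new ingredients are the instability mechanism, the trace computation that produces an eigenvalue, and the use of the target as an unknown in the bifurcation problem.

\paragraph{Organization.}
Section~\ref{sec:unstable} states and explains the instability. Section~\ref{sec:wave} presents the travelling waves, and Section~\ref{sec:transport} the transported flow. All proofs are in the appendices.

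\section{Unstable targets for multihead drifting}\label{sec:unstable}

\subsection{Instability in the three models}

\begin{definition}
A regular target $\rho^\star$ is \emph{unstable} if there are $f\in C_b^\infty$ and $\delta_0,C>0$ with the following property. For every small $\varepsilon>0$, the solution with $h_0=\varepsilon f$ exists up to some time $t\le C\log(1/\varepsilon)$ at which $\TV(\rho_t,\rho^\star)\ge\delta_0$.
\end{definition}

\begin{theorem}[Multihead drifting has unstable targets]\label{thm:unstable}
There is an absolute constant $d_0$ such that, for every weight $w$, an unstable regular target exists in each of the following settings.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Heat smoothing on $\T^d$, $d\ge d_0$. The target can be taken arbitrarily close to the uniform law in total variation.
\item OU smoothing on $\R^d$, $d\ge2$. The target is $\frac12$-strongly log-concave and $a\in C_c^\infty(\R^d)$.
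\item Heat smoothing on $\R^d$, for any $\Lambda>0$ and all $d\ge d_1(w,\Lambda)$. The target is radial and $0\preceq-\nabla^2a\preceq\Lambda I$.
\end{enumerate}
For each of these targets, the set of $h_0\in C_b^\infty$ whose solution is global and satisfies $\|\nabla\log(\rho_t/\rho^\star)\|\to0$ is meagre in $C_b^\infty$. In case \textup{(iii)}, this last statement is understood within radial functions.
\end{theorem}

The proof is in Appendices~\ref{app:linear} and~\ref{app:nonlinear}. For these targets, a functional that is nonincreasing along the flow cannot both tend to zero as $h\to0$ in $C_b^\infty$ and control the total variation error. In cases (i) and (ii), the reference law corresponds to $h_0=-a\in C_b^\infty$, so it is a limit of initial laws whose score does not converge. Case (iii) shows that no maximal bandwidth depending only on the curvature bound $\Lambda$ works in all dimensions, even for log-concave targets.

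\subsection{Fourier intuition: two drifts of opposite signs}

This subsection is heuristic. Suppose that everything depends on one variable $y$, in which $\mathsf L=\partial_y^2+\fh\,\partial_y$. Then $\cL=(\partial_y^2+\alpha\partial_y)\int wK_s\,\dd s$, and for small $s$ the head $K_s$ is generated by $\partial_y^2+\beta\partial_y$, where
\[
\alpha=\fh+a',\qquad \beta=\fh+2a'.
\]
Freeze the coefficients and replace $w$ by $w_0$. The mode $e^{iky}$ then grows at the rate
\[
\Re\Bigl(-w_0\frac{k-i\alpha}{k-i\beta}\Bigr)=-w_0\frac{k^2+\alpha\beta}{k^2+\beta^2}.
\]
High frequencies are damped at rate $w_0$, as in~\cite{SA}. Frequencies with $k^2<-\alpha\beta$ grow.

Opposite signs for $\alpha$ and $\beta$ require a reference drift $\fh$. The OU generator has one. So does the Laplacian in the radial variable, where $\fh=(d-1)/|x|$; this is why the heat examples are high-dimensional. We take $\fh\approx H\gg1$ and $a'=-H/2-U'$ with $U$ convex. Then $\beta=-2U'$ does not depend on $H$, while $\alpha\approx H/2$. Hence $\cL/H$ converges to a fixed compact operator, and it suffices to give that operator one eigenvalue with positive real part.

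\section{Solutions that never converge}\label{sec:wave}

Instability leaves open the possibility that every solution eventually returns to the target in a weak topology. The next result rules this out as a general property of the torus flow.

\begin{theorem}[Travelling waves]\label{thm:wave}
Let $w$ be a weight, $d\ge d_0$, $\ell\ge3$ an integer and $\varepsilon>0$. There are distinct positive probability densities $\rho,\rho^\star\in C^\ell(\T^d)$, with $\rho^\star$ independent of $x_d$, and a speed $b\in\R$, such that
\[
\rho_t(x)=\rho(x_1,\dots,x_{d-1},x_d+bt)
\]
solves the heat multihead flow~\eqref{eq:flow} with target $\rho^\star$. In particular $\KL(\rho_t\mid\rho^\star)$ is a positive constant. Moreover $\|\log(\rho/\rho^\star)\|_{C^\ell}\le\varepsilon$, and both laws are within $\varepsilon$ of the uniform law in total variation.
\end{theorem}

The proof is in Appendix~\ref{app:wave}. It allows $b=0$, in which case $\rho$ is a spurious equilibrium. The waves are small, but products of them are not.

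\begin{corollary}[Macroscopic failure in high dimension]\label{cor:tensor}
For every weight there are $c,C>0$ such that, for every $d\ge d_0$, the torus flow has a target with $-CI\preceq\nabla^2\log\rho^\star\preceq CI$ and a positive $C^3$ solution satisfying
\[
\KL(\rho_t\mid\rho^\star)\ge cd,\qquad \TV(\rho_t,\rho^\star)\ge1-e^{-cd}\qquad\text{for all }t .
\]
\end{corollary}

Indeed, $\psi_s$ is additive over products, so a product of solutions is a solution. Take $\lfloor d/d_0\rfloor$ copies of one wave on $\T^{d_0}$, and uniform factors in the remaining coordinates. Relative entropies add and Hellinger affinities multiply.

\section{Transporting the heads removes the obstruction}\label{sec:transport}

The failure is not forced on every autonomous rule built from the heads $\psi_s$. On the torus, let $\Xi_s$ be the probability flow of the target: $\partial_s\Xi_s=-c_s\circ\Xi_s$ and $\Xi_0=\mathrm{id}$. Evaluate the head of scale $s$ at $\Xi_s(x)$, pull it back, and reweight it:
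\begin{equation}\label{eq:tr}
W^{\rm tr}[h]=\int w(s)\,e^{\psi_s\circ\Xi_s-h}\,(D\Xi_s)^{-1}(\nabla\psi_s)\circ\Xi_s\,\dd s .
\end{equation}

\begin{proposition}[Global convergence with transported heads]\label{prop:transport}
Let $m_s>0$ be the minimum of the heat kernel of $\T^d$ at time $s$. For all smooth positive $\rho^\star$ and $\rho_0$, the equation $\partial_t\rho_t=\nabla\cdot(\rho_tW^{\rm tr}[h_t])$ has a unique global smooth positive solution, and
\[
\KL(\rho_t\mid\rho^\star)\le\exp\Bigl(-t\int m_s\,\nu(\dd s)\Bigr)\KL(\rho_0\mid\rho^\star).
\]
\end{proposition}

The proof is in Appendix~\ref{app:transport}. It combines the heat-flow transport of Kim and Milman~\cite{KM} with the Dacorogna--Moser device of dividing a flux by the density~\cite{DM}. Since~\eqref{eq:tr} requires the probability flow of the target, we offer it as a diagnosis and not as a cheap algorithm.

\section{Conclusion and future directions}

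Scale averaging controls high frequencies. It does not control the intermediate frequencies on which $T$ acts, and these can make the target unstable. A non-perturbative theory for~\eqref{eq:flow} must therefore restrict the targets in terms of the weight, and log-concavity is not a sufficient restriction.

We leave three points open. First, we do not decide the fate of the single trajectory that starts exactly at the reference law, which is the initialization used in~\cite{SA}. We prove that score convergence fails for generic, arbitrarily small perturbations of it. Second, $d_0$ is not explicit, and we do not know whether the heat flow has unstable targets in low dimension. Third, we do not know whether the travelling waves can be attracting.

\begin{thebibliography}{99}\small
\bibitem{deng} M.~Deng, H.~Li, T.~Li, Y.~Du, K.~He. Generative modeling via drifting. arXiv:2602.04770, 2026.
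\bibitem{SA} A.~St\'ephanovitch, E.~Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.
\bibitem{weber} R.~M.~Weber. The score-difference flow for implicit generative modeling. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{lai} C.-H.~Lai et al. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.
\bibitem{gretton} A.~Gretton et al. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118, 2026.
\bibitem{brown} D.~Brown, Y.~Huang, S.-H.~Wang, B.~Wang. Second order drifting models. arXiv:2608.07924, 2026.
\bibitem{BV} S.~Boufad\`ene, F.-X.~Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.
\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
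\bibitem{GS} Y.~Guo, W.~Strauss. Instability of periodic BGK equilibria. \emph{Comm. Pure Appl. Math.} 48, 1995.
\bibitem{AY} J.~C.~Alexander, J.~A.~Yorke. Global bifurcations of periodic orbits. \emph{Amer. J. Math.} 100, 1978.
\bibitem{IV} J.~Ize, A.~Vignoli. \emph{Equivariant Degree Theory}. De Gruyter, 2003.
\bibitem{KM} Y.-H.~Kim, E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.
\bibitem{DM} B.~Dacorogna, J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e C} 7, 1990.
\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1976.
\bibitem{simon} B.~Simon. \emph{Trace Ideals and Their Applications}. AMS, 2005.
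\bibitem{deimling} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\end{thebibliography}

\appendix

\section{Proof of linear instability}\label{app:linear}

\subsection{Proof strategy}
We construct the targets of Theorem~\ref{thm:unstable} so that $\cL$ has the following property on $C_b$, or on its radial subspace in case (iii).
\begin{quote}
(U) For some $\mu>0$, the spectrum of $\cL$ in $\{\Re\lambda\ge\mu\}$ is a nonempty finite set of eigenvalues of finite algebraic multiplicity, all with $\Re\lambda>\mu$.
\end{quote}
We first find an unstable compact operator $A$ on the line. We then approximate it in norm by multiples of $T$, and finally cut off the target. We use two standard facts~\cite{kato}. An isolated eigenvalue of finite multiplicity persists under norm-small perturbations. If $B'-B$ is compact, then the spectrum of $B'$ in $\{|\lambda|>\|B\|\}$ consists of isolated eigenvalues of finite multiplicity.

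\subsection{Estimates on a single head}
For a Lipschitz function $g$, put $K_s^gf=\sP_s(e^gf)/\sP_s(e^g)$. Here any $\varkappa\ge0$ is allowed.

\begin{lemma}[Head estimates]\label{lem:head}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $[g],[\tilde g]\le R$, $s\le S$ and $0\le j\le3$, then, with $C=C(d,R,S)$,
\[
\|\nabla^jK^g_sf\|\le Cs^{-j/2}\|f\|,\qquad \|\nabla^j(K_s^g-K_s^{\tilde g})f\|\le Cs^{-j/2}[g-\tilde g]\,\|f\| .
\]
If $j\ge1$, also $\|\nabla^jK_s^gf\|\le Cs^{(1-j)/2}[f]$.
\item For all $s>0$, $\|\nabla K_s^gf\|\le C_d(s^{-1/2}+[g])\|f\|$.
\item Let $g$ be concave, not necessarily Lipschitz, and let $e$ be a unit vector. For all $s>0$, with an absolute constant $C$,
\[
|\partial_e^jK_s^gf|\le Cs^{-j/2}\|f\|\quad(j=1,2),\qquad |\partial_e^j\log\sP_se^g|\le Cs^{-j/2}\quad(j=2,3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_s=2\int_0^se^{-2\varkappa r}\dd r$ and $Y=e^{-\varkappa s}x+\sqrt{v_s}Z$. Then $K_s^gf(x)=\E f(Y)$, where the standard Gaussian law of $Z$ is tilted by $e^{g(Y)}$. The laws of $Y$ form an exponential family in $x$. A derivative of order $j$ of $K_s^gf$ is therefore a joint cumulant of $f(Y)$ and $j$ coordinates of $Z$, multiplied by $(e^{-\varkappa s}/\sqrt{v_s})^j\le(2s)^{-j/2}$. The same holds for $\log\sP_se^g$ with $f(Y)$ omitted, and with the identity matrix subtracted when $j=2$.

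In (a), the density of the tilt lies between $C^{-1}e^{-C|Z|}$ and $Ce^{C|Z|}$, and two such densities differ by at most $C[g-\tilde g]e^{C|Z|}$. For $j\ge1$ we may subtract the constant $f(e^{-\varkappa s}x)$ from $f(Y)$. For (b), integration by parts gives $\E|Z|^2\le d+\sqrt{v_s}[g]\,\E|Z|$. In (c), the law of $Z$ satisfies the Poincar\'e inequality with constant one~\cite{BL}. This bounds the central moments of $Z\cdot e$ of order at most four.
\end{proof}

We often \emph{split the heads} at a small scale $s_0$. The heads $s<s_0$ contribute $O(\sqrt{s_0}+\nu((0,s_0)))$ to $M$ in operator norm, and the others are smoothing. In particular, $M$ maps the unit ball of $C_b$ to a uniformly equicontinuous set. On the torus, $M$ is thus compact. Note also that $c_s=e^{-\varkappa s}K_s\nabla a$, so $\|c_s\|\le[a]$.

A \emph{profile} is a nonzero, nonnegative, bounded, nonincreasing, integrable function $\omega$ on $(0,\infty)$. We will use $\omega=w$ and $\omega(s)=e^{-s}$. Primes denote $y$-derivatives.

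\begin{lemma}[Cancellation under a large drift]\label{lem:far}
Let $\omega$ be a profile, $I=[s_0,1/s_0]$ and $N\ge1$. Suppose that at some point $y$, for all $s>0$,
\[
\partial_su_s=u_s''+\beta_su_s',\qquad |u_s|\le1,\qquad |u_s'|^2+|u_s''|\le C/s,\qquad |q_s|\le3 .
\]
Suppose also that $|\beta_s|\ge N$ and $|\partial_s\beta_s|+N|\partial_sq_s|\le C_I|\beta_s|$ for $s\in I$. Then
\[
\Bigl|\int\omega(s)q_su_s'\,\dd s\Bigr|\le C'\int_{I^c}\omega(s)s^{-1/2}\dd s+\frac{C_I'}N,
\]
where $C'$ depends only on $C$, and $C_I'$ only on $\omega,I,C,C_I$.
\end{lemma}

\begin{proof}
On $I$, write $u_s'=(\partial_su_s-u_s'')/\beta_s$ and integrate the first term by parts. The function $\omega q/\beta$ has supremum and total variation $O(1/N)$ on $I$.
\end{proof}

\subsection{An unstable operator on the line}

\begin{lemma}[The model operator]\label{lem:model}
Let $\omega$ be a profile and $\Lambda>0$. There is a smooth $U:\R\to\R$ with $\Lambda/4\le U''\le\Lambda$ such that, with $\phi=e^{-U}$ and $P_s=e^{s\partial_y^2}$, the operator
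\[
A=\int\omega(s)\,\partial_yk_s\,\dd s,\qquad k_sf=\frac{P_s(\phi f)}{P_s\phi},
\]
is compact on $C_b(\R)$ and has an eigenvalue with positive real part. Moreover $Af(y)\to0$ as $|y|\to\infty$, uniformly for $\|f\|\le1$.
\end{lemma}

\begin{proof}
Rescaling $y$ and $s$ preserves the class of profiles, so we may assume $\Lambda=2$. Take $\phi(y)=e^{-y^2/2}(1+\varepsilon\sin y)$, and write $k_s^\varepsilon$ and $A_\varepsilon$ for the corresponding operators. The bounds on $U''$ hold for small $\varepsilon$.

\paragraph{Step 1: compactness.}
The function $u_s=k_sf$ solves $\partial_su_s=u_s''+\beta_su_s'$ with $\beta_s=2(\log P_s\phi)'$, and $\partial_s\beta_s=\beta_s''+\beta_s\beta_s'$. The function $P_s\phi$ is log-concave and comparable to a Gaussian. Hence $\beta_s(y)\to\mp\infty$ as $y\to\pm\infty$, locally uniformly in $s$. Lemmas~\ref{lem:head}(c) and~\ref{lem:far}, with $q=1$, give the uniform decay of $Af$. Splitting the heads gives equicontinuity, so $A$ is compact.

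\paragraph{Step 2: a Schatten bound.}
Put $\theta=(1+2s)^{-1}$ and $v=1-\theta$. Then $k_s^0f(y)=\E f(\theta y+\sqrt vZ)$ with $Z\sim\gamma$. This kernel sends $\gamma$ to a centred Gaussian of variance $\theta^2+v\in[3/4,1]$. Since $|\partial_yk_s^0f|^2\le v^{-1}k_s^0|f|^2$, the operators $k_s^0$ and $\sqrt v\,\partial_yk_s^0$ are uniformly bounded on $L^2(\gamma)$. Moreover
\[
\|k_s^0\|_{\rm HS}^2=\frac1{2\pi\sqrt v}\iint e^{-z^2-y^2/2+(\theta y+\sqrt vz)^2/2}\,\dd y\,\dd z=\frac1{v\sqrt{1+2\theta}} .
\]
For $\partial_yk_s^0$ the integrand gains a factor $\theta^2z^2/v$. Under this Gaussian weight, $z$ has variance $(1+\theta)/(1+2\theta)\le1$, so $\|\partial_yk_s^0\|_{\rm HS}\le1/v$. By $\|B\|_{S_3}^3\le\|B\|_{\rm op}\|B\|_{\rm HS}^2$, both $k_s^0$ and $\partial_yk_s^0$ have Schatten $S_3$ norm $O(v^{-5/6})$. This is integrable against $\omega$. Finally $k_s^\varepsilon f=k_s^0(gf)/k_s^0g$ with $g=1+\varepsilon\sin y$, and $(k_s^0g)'$ is bounded. Thus $\varepsilon\mapsto A_\varepsilon$ is analytic near $0$ with values in $S_3(L^2(\gamma))$.

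\paragraph{Step 3: the trace of the cube.}
Let $\dot k_sf=k_s^0(f\sin)-(k_s^0\sin)(k_s^0f)$. Then
\[
\frac{\dd}{\dd\varepsilon}\Big|_{0}\tr A_\varepsilon^3=3\iiint\tr\bigl(\partial_y\dot k_{s_3}\,\partial_yk^0_{s_2}\,\partial_yk^0_{s_1}\bigr)\prod_{j=1}^3\omega(s_j)\,\dd s_j .
\]
We replace $\sin y$ by $e^{iy}$ in $\dot k_s$ and take imaginary parts at the end. For $e_\xi(y)=e^{i\xi y}$,
\[
\partial_yk_s^0e_\xi=i\theta\xi\,e^{-v\xi^2/2}e_{\theta\xi},\qquad
\partial_y\dot k_se_\xi=-i\theta(\xi+1)\,e^{-v(\xi^2+1)/2}(1-e^{-v\xi})\,e_{\theta(\xi+1)} .
\]
The triple product thus sends $e_\xi$ to $ip(\xi)e_{\Theta\xi+\theta_3}$. Here $\Theta=\theta_1\theta_2\theta_3<1$, and $p$ is a real Schwartz function that is positive on $(0,\infty)$. The factors are Hilbert--Schmidt, so the trace is the integral of the composed kernel along the diagonal:
\[
\frac i{2\pi}\iint p(\xi)\,e^{i(\theta_3-(1-\Theta)\xi)y}\,\dd\xi\,\dd y=\frac i{1-\Theta}\,p\Bigl(\frac{\theta_3}{1-\Theta}\Bigr).
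\]
Its imaginary part is positive for all $s_1,s_2,s_3$. Hence the real number $\tr A_\varepsilon^3$ is nonzero for small $\varepsilon\ne0$.

\paragraph{Step 4: conclusion.}
By Lidskii's theorem~\cite{simon}, $\tr A_\varepsilon^3$ is the sum of the cubes of the eigenvalues of $A_\varepsilon$. They cannot all be purely imaginary. The reflection $y\mapsto-y$ conjugates $A_\varepsilon$ to $-A_{-\varepsilon}$. For one sign of $\varepsilon$ there is therefore an eigenvalue $\zeta$ with $\Re\zeta>0$. The range of $A-\zeta$ in $L^2(\gamma)$ is closed and proper, so it does not contain the dense subspace $C_b$. Thus $A-\zeta$ is not surjective on $C_b$. By Step~1, $\zeta$ is an eigenvalue on $C_b$.
\end{proof}

\subsection{Realizing the model operator}

Fix a smooth odd function $\chi_0$ with $0\le\chi_0'\le1$, $\chi_0(r)=r$ near $0$, and $\chi_0(r)=1$ for $r\ge2$. For $H\ge1$, define
\[
V_H(y)=\tfrac H2y+U_H(y),\qquad U_H'=\tfrac H2\chi_0(2U'/H),\qquad U_H(0)=U(0).
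\]
Then $0\le V_H'\le H$ and $0\le V_H''\le\Lambda$. Moreover $V_H'=0$ near $-\infty$ and $V_H'=H$ near $+\infty$. We take $a=-V_H(y)$ in two settings, indexed by a large integer $n$. In both, the reference generator is $\partial_y^2+\fh\,\partial_y$.
\begin{itemize}
\item[(R)] The heat semigroup on radial functions in $\R^n$, with $y=|x|-R_0$ and $R_0=(n-1)/H$. Here $\fh=(n-1)/|x|$.
\item[(O)] The one-dimensional OU semigroup with $\fh=H-y/n$. Up to translation, this is the case $\varkappa=1/n$.
\end{itemize}
For large $n$, the function $a$ is smooth and concave on the underlying space. In (R), an operator on radial functions acts on $C_b(\R)$ by restricting the input to $[-R_0,\infty)$ and extending the output by a constant. This changes neither the nonzero spectrum nor its multiplicities. Let $T^\omega$ be the operator $T$ of~\eqref{eq:L} with $\omega$ in place of $w$.

\begin{proposition}[Norm convergence]\label{prop:layer}
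In both settings, $\displaystyle\lim_{H\to\infty}\limsup_{n\to\infty}\|T^\omega/H-A/2\|_{C_b\to C_b}=0$.
\end{proposition}

\begin{proof}
Put $q_s=(c_0-2c_s)/H$ and $\beta_s=\fh+2c_s$, so that $|q_s|\le3$. The function $u_s=K_sf$ solves $\partial_su_s=u_s''+\beta_su_s'$. By Lemma~\ref{lem:head}(c), the heads outside $I=[s_0,1/s_0]$ contribute $o(1)$ as $s_0\to0$, uniformly in $n$ and $H$. We fix $I$.

\paragraph{Step 1: bounded $y$.}
All limits in this step are uniform for $s\in I$ and bounded $y$. As $n\to\infty$, the reference transition law from $y$ converges in total variation to $N(y+sH,2s)$. This is explicit in (O). In (R), it is the law of
\[
\sqrt{(R_0+y+\sqrt{2s}Z_1)^2+2s(Z_2^2+\dots+Z_n^2)}-R_0 .
\]
Condition on $Z_2,\dots,Z_n$. By the law of large numbers, this function of $Z_1$ converges in $C^1_{\rm loc}$ to $y+sH+\sqrt{2s}Z_1$, which gives the claim.

The function $e^{-V_H}$ is bounded, and tilting $N(y+sH,2s)$ by $z\mapsto e^{-Hz/2}$ gives $N(y,2s)$. Therefore, uniformly for $\|f\|\le1$,
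\[
\sP_s(e^af)(y)\longrightarrow e^{-Hy/2-sH^2/4}P_s(e^{-U_H}f)(y).
\]
As $H\to\infty$, $e^{-U_H}\to\phi$ boundedly. In the iterated limit, $K_sf-k_sf\to0$ uniformly for $\|f\|\le1$. The same holds for the first derivatives, because the second derivatives are bounded by Lemma~\ref{lem:head}(c). Likewise $c_s+H/2\to(\log P_s\phi)'$. Hence $q_s\to1/2$ and $\beta_s\to2(\log P_s\phi)'$. This proves the required estimate for bounded $y$.

\paragraph{Step 2: large $|y|$.}
Fix $N\ge1$. The function $\sP_se^a$ is log-concave, so $\beta_s$ is nonincreasing in $y$. By Step~1, there is $Y$ such that $|\beta_s(y)|\ge N$ for all $|y|\ge Y$ and $s\in I$, once $H$ and then $n$ are large. We have
\[
\tfrac12\partial_s\beta_s=c_s''+\beta_sc_s'+\fh'c_s,\qquad \partial_sq_s=-\partial_s\beta_s/H,
\]
and $|c_s'|+|c_s''|\le C_I$ by Lemma~\ref{lem:head}(c). It remains to bound $\fh'c_s$.

In (O), $|\fh'c_s|\le H/n$. In (R) with $|x|\ge R_0/4$, $|\fh'c_s|\le16H^3/(n-1)$. Both are at most $1$ for large $n$. In (R) with $|x|\le R_0/4$, we have $\fh\ge4H$, so $\beta_s\ge\fh/2$. Since $c_s$ vanishes at the origin, $|c_s|\le C_I|x|$, and therefore $|\fh'c_s|\le C_I\fh\le2C_I\beta_s$.

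For $H\ge N$, Lemma~\ref{lem:far} thus applies on $\{|y|\ge Y\}$, with constants independent of $N$, $H$ and $n$. Taking $N$ large and using the decay of $Af$ completes the proof.
\end{proof}

\subsection{Construction of the three targets}\label{sec:targets}

Let $\chi\ge0$ be a smooth, radial, compactly supported function equal to $1$ on the unit ball.

\paragraph{Case (iii).}
Use (R) with $\omega=w$ and $n=d$. Since $\|\cL-T\|\le2w_0$, the operator $\cL/H$ is arbitrarily close to the compact operator $A/2$ when $H$ and then $d$ are large. This gives (U). The target is regular. The eigenvalues of $-\nabla^2a$ are $V_H''$ and $V_H'/|x|$, and both lie in $[0,\Lambda]$ for large $d$.

\paragraph{Case (ii).}
Take $\omega(s)=e^{-s}$, $y=\sqrt n\,x_1+nH$ and $a=-V_H(y)$. On functions of $y$, the operator $\mathsf L/n$ is the generator in (O). Let $\mathrm{He}_n$ be the Hermite polynomial of degree $n$, so that $\sP_s\mathrm{He}_n=e^{-ns}\mathrm{He}_n$. On functions $g(y)\mathrm{He}_n(x_2)$, the operator $\cL$ acts on $g$ as $T^{\omega_n}$ plus an operator of norm at most $2w_0$, where $\omega_n(s)=w(s/n)e^{-s}$. By Lemma~\ref{lem:head}(c) and dominated convergence, $\|T^{\omega_n}-w_0T^\omega\|\to0$ as $n\to\infty$. By Proposition~\ref{prop:layer}, we can fix $H$ and $n$ so that $M$ has an eigenvalue of real part greater than $w_0$, with an eigenfunction of polynomial growth.

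Now let $a_R=a\,\chi(\cdot/R)$, and let $M_R$ be the corresponding operator, with $M_\infty=M$. The functions $a_R$ are uniformly Lipschitz and $\nabla^2a_R\preceq(C/R)I$. So $e^{a_R}\gamma$ is $\frac12$-strongly log-concave for large $R$. Consider the space $C_e$ of continuous functions with finite norm $\|f\|_e=\|e^{-|x|}f\|$. The proof of Lemma~\ref{lem:head}(a) gives, uniformly in $R$,
\[
|\nabla^jK_s^{a_R}f(x)|\le Cs^{-j/2}\exp(e^{-s}|x|)\|f\|_e .
\]
Thus $e^{-|x|}M_Rf(x)\to0$ at infinity, uniformly in $R$ and in $\|f\|_e\le1$. On bounded sets, these functions are equicontinuous and converge uniformly in $f$ as $R\to\infty$. Hence the $M_R$ are compact on $C_e$ and converge in norm to $M_\infty$. Fix $R$ large, so that $M_Rf=\zeta f$ for some $0\ne f\in C_e$ with $\Re\zeta>w_0$.

Put $M^0=\int\sP_s\,\nu(\dd s)$. Since $a_R$ has compact support, $c_s(x)$ and $(K_s^{a_R}-\sP_s)f(x)$ have Gaussian decay in $x$, uniformly for $s\le S$ and $\|f\|_e\le1$. So $M_R-M^0$ maps $C_e$ into $C_b$ and is compact on $C_b$. The norm of $(M^0)^k$ is $w_0^k$ on $C_b$ and $O(w_0^k)$ on $C_e$. Therefore
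\[
f=\sum_{k\ge0}\zeta^{-k-1}(M^0)^k(M_R-M^0)f\in C_b .
\]
This gives (U) for the target $\rho^\star\propto e^{a_R}\gamma$.

\paragraph{Case (i).}
Use (R) with $\omega(s)=e^{-s}$. By Proposition~\ref{prop:layer}, we can fix $H$ and a dimension $m$ such that every operator on radial functions within distance $3$ of $T^\omega$ has an eigenvalue of real part greater than $2$. These choices do not depend on $w$. Set $d_0=m+1$. Below, Lemma~\ref{lem:head}(b) justifies dominated convergence in $s$.

Let $T_R$ be the operator $T^\omega$ for $a_R=a\,\chi(\cdot/R)$, with $T_\infty=T^\omega$. We claim that $\limsup_{R\to\infty}\|T_R-T_\infty\|\le2$ on radial functions. For bounded $x$, $(T_R-T_\infty)f(x)\to0$ uniformly for $\|f\|\le1$. Now let $|x|\to\infty$, with $R\le\infty$ arbitrary. Along a subsequence, the radial derivative of $a_R$ at $x$ converges to some $c$. The Hessian of $a_R$ near $x$ is $O(1/|x|)$. As in Step~1 above, the radial head converges in total variation, together with its first derivative, to the kernel of $e^{s(\partial^2+2c\partial)}$. The norm of the functional $f\mapsto T_Rf(x)$ therefore tends to
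\[
|c|\,\bigl\|\partial(1-\partial^2-2c\partial)^{-1}\bigr\|_{C_b\to C_b}=\frac{|c|}{\sqrt{1+c^2}}\le1 .
\]
Indeed, the Green function is unimodal with maximum $(2\sqrt{1+c^2})^{-1}$. This proves the claim. Fix $R$ so that $T_R$ has an eigenvalue of real part greater than $2$. The operator $T_R$ is compact on $L^\infty(\R^m)$, since now $c_s(x)\to0$ at infinity for each $s$.

For a large integer $n$, periodize $a_R$ with period $2\pi n$. Let $T^{(n)}$ be the operator $T$ on this torus with profile $w(s/n^2)e^{-s}$. View it on $L^\infty(\R^m)$ by restriction to the cube $[-\pi n,\pi n)^m$ and extension by zero. Then $T^{(n)}\to w_0T_R$ in norm. Indeed, the kernels converge for bounded $x$, and $c_s(x)$ is small for large $x$ in the cube, uniformly in $n$.

Finally, on $\T^d$ take the potential $a_R(nx_1,\dots,nx_m)$, for $x\in[-\pi,\pi)^d$. On functions $g(nx_1,\dots,nx_m)e^{inx_d}$, the operator $\cL$ acts on $g$ as $-w_0+T^{(n)}$, up to an error of norm at most $\int e^{-n^2s}\nu(\dd s)\to0$. For large $n$, it has an eigenvalue with positive real part. Since $M$ is compact, (U) holds. The potential is bounded uniformly in $n$ and vanishes outside a set of measure $O(n^{-m})$, so the target tends to the uniform law in total variation.

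\section{Proof of nonlinear instability}\label{app:nonlinear}

We show that (U) implies the conclusions of Theorem~\ref{thm:unstable}. In case (iii) all functions are radial, a symmetry that the flow preserves by uniqueness.

\subsection{Operator bounds and local well-posedness}

\begin{lemma}[Operator bounds]\label{lem:ops}
Let $[h],[\tilde h]\le R$ and $\delta=\tilde h-h$. For every $\varsigma>0$,
\begin{gather}
\|W[h]\|+[W[h]]+[G[h]]\le C_R[h],\qquad \|G[h]\|\le w_0\|h\|+C_R[h],\label{eq:n1}\\
\|W[\tilde h]-W[h]\|\le C_R\|\delta\|,\qquad \|G[\tilde h]-G[h]-M\delta\|\le C_R([h]+[\tilde h])\|\delta\|,\label{eq:n2}\\
[W[\tilde h]-W[h]]+[G[\tilde h]-G[h]]\le\varsigma([h]+[\tilde h])+C_{R,\varsigma}\|\delta\|.\label{eq:n3}
\end{gather}
The gradients of $W[h]$ and $G[h]$ have a modulus of continuity depending only on $R$. The difference of two solutions satisfies
\begin{equation}\label{eq:diff}
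\partial_t\delta=W[h]\cdot\nabla\delta+B[h,\tilde h]\delta .
\end{equation}
Here $B[h,\tilde h]$ is a bounded operator on $C_b$ that preserves uniform continuity. In operator norm, it is locally Lipschitz in $(\nabla h,\nabla\tilde h)$, and $B[0,0]=\cL$.
\end{lemma}

\begin{proof}
We have $\psi_s[\tilde h]-\psi_s[h]=\bar K_s\delta$, where $\bar K_s=\int_0^1K_s^{a+h+r\delta}\dd r$. Lemma~\ref{lem:head}(a) gives $\|\nabla^j\bar K_s\delta\|\le C_Rs^{-j/2}\|\delta\|$. Applied to the pair $(0,h)$, it gives $\|\nabla^j\psi_s[h]\|\le C_Rs^{(1-j)/2}[h]$ for $1\le j\le3$. Similarly $\|\nabla^jc_s\|\le Cs^{(1-j)/2}$ for $j=1,2$. Also $\|\psi_s[h]\|\le\|h\|$, and $\|\nabla^j(\bar K_s-K_s)\delta\|\le C_Rs^{-j/2}([h]+[\tilde h])\|\delta\|$. Integrating in $s$ gives~\eqref{eq:n1} and~\eqref{eq:n2}. Splitting the heads gives~\eqref{eq:n3} and the modulus of continuity. Subtracting the two equations gives~\eqref{eq:diff} with
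\[
B[h,\tilde h]=-w_0+\int\bar K_s\,\nu(\dd s)+\int w(s)\bigl(c_0-2c_s+\nabla\tilde h-\nabla\psi_s[h]-\nabla\psi_s[\tilde h]\bigr)\cdot\nabla\bar K_s\,\dd s,
\]
whose properties follow from Lemma~\ref{lem:head}(a).
\end{proof}

\begin{lemma}[Local well-posedness]\label{lem:lwp}
For $h_0\in\mathcal X$, equation~\eqref{eq:h} has a unique maximal solution. It continues as long as $[h_t]$ stays bounded. The data whose solution exists on $[0,N]$ form an open subset of $\mathcal X$, on which the solution depends continuously on the data in $C([0,N];\mathcal X)$.
\end{lemma}

\begin{proof}
If $X_t$ is the flow of $-W[h_t]$, the equation is equivalent to
\begin{equation}\label{eq:char}
h_t\circ X_t=e^{-w_0t}h_0+\int_0^te^{-w_0(t-r)}G[h_r]\circ X_r\,\dd r .
\end{equation}
Freeze the argument of $W$ and $G$, and solve the resulting linear equation. For a time depending only on $[h_0]$, this map preserves the bound $[h_t]\le[h_0]+1$ by~\eqref{eq:n1}. It is a contraction in the supremum norm by~\eqref{eq:n2}. Formula~\eqref{eq:char} and the common modulus of continuity show that the fixed point is a continuous curve in $\mathcal X$.

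Uniqueness and continuous dependence in the supremum norm follow from~\eqref{eq:diff}. By~\eqref{eq:n3}, $W$ and $G$ then depend continuously on the data in $C^1$. So do $X_t$ and, by~\eqref{eq:char}, $h_t$. Iterating over finitely many intervals concludes.
\end{proof}

\subsection{An invariant cone}

The transport term in~\eqref{eq:diff} is not small on $C_b$, but its effect is bounded independently of the length of the time interval.

\begin{lemma}[Comparison with the linear flow]\label{lem:compare}
For every $\tau>0$ there is $\eta>0$ such that, if two solutions satisfy $[h_t],[\tilde h_t]\le\eta$ on $[0,\tau]$, then $\|\delta_\tau-e^{\tau\cL}\delta_0\|\le3\|\delta_0\|$.
\end{lemma}

\begin{proof}
By~\eqref{eq:diff}, $\|\delta_t\|\le e^{Ct}\|\delta_0\|$. Moreover $B=\cL+O(\eta)$. Let $M'$ be the contribution of the heads $s\ge s_0$ to $M$. Integration by parts in the Gaussian kernel gives
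\[
\|M'(W\cdot\nabla\delta)\|\le C_{s_0}(\|W\|+[W])\|\delta\|\le C_{s_0}\eta\|\delta\| .
\]
The commutator of $M'$ with $\cL$ is $O(\|M-M'\|)$. Hence
\[
\|\partial_tM'\delta-\cL M'\delta\|\le\bigl(C_{s_0}\eta+C\|M-M'\|\bigr)\|\delta\| .
\]
Choosing $s_0$ small and then $\eta$ small, we obtain $M\delta_t=Me^{t\cL}\delta_0+o(1)\|\delta_0\|$ on $[0,\tau]$, as $\eta\to0$. Integrating~\eqref{eq:diff} along characteristics now gives
\[
\delta_\tau\circ X_\tau=e^{-w_0\tau}\delta_0+\int_0^\tau e^{-w_0(\tau-t)}(Me^{t\cL}\delta_0)\circ X_t\,\dd t+o(1)\|\delta_0\| .
\]
Since $|X_t-X_\tau|\le C\eta\tau$ and $M$ maps bounded sets to uniformly equicontinuous sets, we may replace $X_t$ by $X_\tau$. Thus
\[
\delta_\tau=e^{\tau\cL}\delta_0+e^{-w_0\tau}(\delta_0\circ X_\tau^{-1}-\delta_0)+o(1)\|\delta_0\| .\qedhere
\]
\end{proof}

Let $\Pi$ be the spectral projection onto the eigenvalues in (U). There are $0<\mu_-<\mu_+$ with
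\[
\|e^{t\cL}\Pi f\|\ge C^{-1}e^{\mu_+t}\|\Pi f\|,\qquad \|e^{t\cL}(1-\Pi)f\|\le Ce^{\mu_-t}\|(1-\Pi)f\| .
\]
Let $\mathcal C=\{f:\|(1-\Pi)f\|<\|\Pi f\|\}$. Take $\tau$ large, and then any sufficiently small $\eta$. Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:cone}
\delta_0\in\mathcal C,\quad [h_t],[\tilde h_t]\le\eta\text{ on }[0,\tau]\quad\Longrightarrow\quad\delta_\tau\in\mathcal C,\quad\|\Pi\delta_\tau\|\ge2\|\Pi\delta_0\| .
\end{equation}
The range of $\Pi$ is invariant under complex conjugation and lies in the range of $M$. It therefore contains a nonzero real uniformly continuous function. By mollification, the open cone $\mathcal C$ contains a real $f\in C_b^\infty$. Finally, as long as $[h_t]\le\eta$, \eqref{eq:n1} and~\eqref{eq:char} give
\begin{equation}\label{eq:lin}
\|h_t\|\le\|h_0\|+C\eta t .
\end{equation}

\subsection{Completion of the proof of Theorem~\ref{thm:unstable}}

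\paragraph{Instability.}
Let $h_0=\varepsilon f$, and compare this solution with the zero solution. By~\eqref{eq:cone} and~\eqref{eq:lin}, there is a first time $t_*\le C\log(1/\varepsilon)$ at which $[h_{t_*}]=\eta$. Before that time, for $\eta$ small, \eqref{eq:n1} and~\eqref{eq:n3} give the Dini inequality
\[
D^+[h_t]\le\bigl(-w_0+[W[h_t]]\bigr)[h_t]+[G[h_t]]\le-\tfrac{w_0}2[h_t]+C\|h_t\| .
\]
Hence $\sup_{t\le t_*}\|h_t\|\ge c\eta$ for small $\varepsilon$. The function $h_{j\tau}$ lies in $\mathcal C$ whenever $j\tau\le t_*$, and $\|h_t\|$ grows by a bounded factor over a time $\tau$. So there is a first $j$ with $j\tau\le t_*$ and $\|\Pi h_{j\tau}\|\ge c_1$, where $c_1>0$ does not depend on $\varepsilon$. Then $h_{j\tau}$ belongs to a set
\[
\mathcal G=\{g:\|g\|\le C,\ [g]\le\eta,\ \|\Pi g\|\ge c_1\}
\]
that is independent of $\varepsilon$.

Suppose that the laws proportional to $e^{g_k}\rho^\star$, with $g_k\in\mathcal G$, converge to $\rho^\star$ in total variation. By Arzel\`a--Ascoli, a subsequence of $(g_k)$ converges boundedly and locally uniformly, necessarily to a constant. The operator $\cL$ preserves this type of convergence. So does $\Pi$, which is a norm limit of polynomials in $\cL$ by Runge's theorem. Since $\cL1=0$, we have $\Pi1=0$. As $\Pi$ has finite rank, $\|\Pi g_k\|\to0$ along the subsequence, a contradiction. Hence $\TV(\rho_{j\tau},\rho^\star)\ge\delta_0$ for some $\delta_0>0$ independent of $\varepsilon$.

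\paragraph{Generic failure of convergence.}
Let $\mathcal B_N$ be the set of $h_0\in C_b^\infty$ whose solution is global and satisfies $[h_t]\le\eta$ for all $t\ge N$. Every convergent solution starts in some $\mathcal B_N$ with $N\in\mathbb N$. By Lemma~\ref{lem:lwp}, $\mathcal B_N$ is relatively closed in the open set of data whose solution exists on $[0,N]$. It suffices to show that it has empty interior.

Let $h_0\in\mathcal B_N$, and consider $\partial_tu=W[h_t]\cdot\nabla u+B[h_t,h_t]u$. After composition with $X_t$, this is a linear differential equation with bounded coefficients on the space of bounded uniformly continuous functions. Its propagator is invertible, and $C_b^\infty$ is dense in this space. We can therefore choose $u_0\in C_b^\infty$ with $u_N\in\mathcal C$.

Let $\tilde h$ be the solution starting from $h_0+\varepsilon u_0$. By~\eqref{eq:diff} and Lemma~\ref{lem:lwp}, $(\tilde h_N-h_N)/\varepsilon\to u_N$ uniformly. So $\tilde h_N-h_N\in\mathcal C$ for small $\varepsilon\neq0$. If $h_0+\varepsilon u_0$ belonged to $\mathcal B_N$, then~\eqref{eq:cone} would make $\|\tilde h_t-h_t\|$ grow exponentially, contradicting~\eqref{eq:lin}.\qed

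\section{Construction of the travelling waves}\label{app:wave}

Write $x=(x',z)$ with $z=x_d$. Let $a(x')$ be the torus potential of Section~\ref{sec:targets}, shifted to have mean zero. We follow the path of potentials $\sigma a$, $0\le\sigma\le1$, from a stable target to an unstable one. For large $n$, all these targets are as close as we wish to the uniform law in total variation. The dependence of $W$, $G$ and $M$ on $\sigma$ is implicit.

On functions $g(x')e^{ikz}$ with $k\ge1$, the linearization acts on $g$ as a real operator $\cL_{\sigma,k}=-w_0+M_{\sigma,k}$, with $M_{\sigma,k}$ compact. The spectrum of $\cL_{0,k}$ lies in $[-w_0,0)$, whereas $\cL_{1,n}$ has an eigenvalue with positive real part.

\paragraph{Step 1: no imaginary eigenvalue at the endpoint.}
Fix $k\ge1$. The operator $M_{\sigma,k}$ is analytic in $\sigma$ on a connected complex neighbourhood of $[0,1]$. By the analytic Fredholm theorem, $w_0$ is an eigenvalue of $\cL_{\sigma,k}$ only for a discrete set of $\sigma$. On the connected complement of this set, let $Z$ be the set of $\sigma$ for which the spectrum contains a pair $\{\lambda,-\lambda\}$, possibly with $\lambda=0$.

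Locally in $\sigma$, a disc around $w_0$ contains no spectrum. Such a pair can then only involve the finitely many eigenvalues $\lambda_i$ outside a small disc around $-w_0$. Thus $Z$ is locally the zero set of the analytic function $\prod_{i,j}(\lambda_i+\lambda_j)$. Since $0\notin Z$, the set $Z$ is countable. For real $\sigma$, an imaginary eigenvalue and its conjugate form such a pair. After multiplying $a$ by a number slightly less than $1$, we may therefore assume that no $\cL_{1,k}$ with $k\ge1$ has an eigenvalue on the imaginary axis, while $\cL_{1,n}$ remains unstable.

\paragraph{Step 2: freeing the target.}
We have no spectral information on $z$-independent perturbations. We avoid them by adding a $z$-independent potential to the flow, which Step~5 absorbs into the target. Let $\bar h$ be the $z$-average of $h$, and $\langle h\rangle$ its mean under the law proportional to $e^{\sigma a}$. Since $\langle\cL f\rangle=0$ for all $f$, there is a unique mean-zero $p=p[h](x')$ such that
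\[
\Delta p+\sigma\nabla a\cdot\nabla p=w_0\langle h\rangle-M\bar h .
\]
Put $F[h]=W[h]+\nabla p[h]$, and consider
\begin{equation}\label{eq:mod}
(w_0+b\,\partial_z-F[h]\cdot\nabla)h=G[h]-M\bar h .
\end{equation}
By the computation leading to~\eqref{eq:h}, this says that $\rho=e^{\sigma a+h}$ satisfies $b\,\partial_z\rho=\nabla\cdot(\rho F[h])-w_0\langle h\rangle\rho$. Integrating over the torus gives $\langle h\rangle=0$. Hence
\begin{equation}\label{eq:wave}
b\,\partial_z\rho=\nabla\cdot(\rho F[h]).
\end{equation}

For a vector field $F$, let $\mathcal S_{b,F}\,g=\int_0^\infty e^{-w_0t}g\circ Y_t\,\dd t$, where $Y_t$ is the flow of $F-be_d$. This operator inverts $w_0+b\,\partial_z-F\cdot\nabla$. If $\|F\|_{C^\ell}$ is small, the derivatives of $Y_t$ up to order $\ell$ are $O(e^{w_0t/2})$. Then $\mathcal S_{b,F}$ is uniformly bounded, and strongly continuous in $(b,F)$, on both $C^\ell$ and $C^0$. Equation~\eqref{eq:mod} becomes $h=\cN(h)$, where we set
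\[
\cN(h)=\mathcal S_{b,F[h]}(G[h]-M\bar h),\qquad \cN_0h=\mathcal S_{b,0}M(h-\bar h).
\]

On the Banach algebra $C^\ell$, the operator $\sP_s$ is a contraction and $\nabla\sP_s$ has norm $O(s^{-1/2})$. Moreover $\||\nabla\psi|^2\|_{C^\ell}\le C\|\nabla\psi\|_{C^\ell}\|\psi\|_{C^\ell}$. Splitting the heads thus shows that $W$, $G$ and $M$ are continuous compact maps on $C^\ell$, and that $\|G[h]-Mh\|_{C^\ell}=O(\|h\|_{C^\ell}^2)$. By elliptic regularity, $h\mapsto\nabla p[h]$ is compact on $C^\ell$ and bounded on $C^0$.

It follows that, on a small ball of $C^\ell$, the map $\cN$ is compact, jointly continuous in $(\sigma,b,h)$, and commutes with translations in $z$. As the radius of the ball tends to zero, $\mathcal R=\cN-\cN_0$ satisfies, uniformly in $\sigma$ and bounded $b$,
\begin{equation}\label{eq:rem}
\|\mathcal R(h)\|_{C^\ell}\le o(1)\|h\|_{C^\ell},\qquad\|\mathcal R(h)-\mathcal R(\tilde h)\|\le o(1)\|h-\tilde h\| .
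\end{equation}
Indeed, since $M$ is compact, $(\mathcal S_{b,F}-\mathcal S_{b,0})M\to0$ in norm on both spaces as $F\to0$. For the second bound, we also use~\eqref{eq:n2} and the identity
\[
\mathcal S_{b,F}\,g-\mathcal S_{b,\tilde F}\,\tilde g=\mathcal S_{b,F}\bigl(g-\tilde g+(F-\tilde F)\cdot\nabla\mathcal S_{b,\tilde F}\,\tilde g\bigr).
\]

\paragraph{Step 3: finite-dimensional reduction.}
Let $Qh$ be a Fej\'er mean of $h-\bar h$. By compactness, we can take its order so large that $h\mapsto(1-Q)M(h-\bar h)$ has norm at most $w_0/4$ on $C^\ell$ and on $C^0$, for all $\sigma\in[0,1]$. Then $(1-Q)\cN_0$ has norm at most $1/4$ for all $b$. The range $E$ of $Q$ is finite-dimensional. It splits as $\bigoplus_{k\ge1}E_k$, where $E_k$ is a complex vector space of functions $\Re(g(x')e^{ikz})$. Translation by $\vartheta$ in $z$ acts on $E_k$ as multiplication by $e^{ik\vartheta}$.

Let $b$ be bounded and $u\in E$ small. By~\eqref{eq:rem}, the map $h\mapsto u+(1-Q)\cN(h)$ preserves the ball $\|h\|_{C^\ell}\le2\|u\|_{C^\ell}$ and contracts the supremum norm. Its range is precompact in $C^\ell$. It therefore has a unique fixed point $h(u)$, which is continuous in $(\sigma,b,u)$ and equivariant under translations in $z$. Set
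\[
\Psi(\sigma,b,u)=u-Q\cN(h(u))\in E .
\]
A zero of $\Psi$ with $u\ne0$ gives a solution of~\eqref{eq:mod} with $Qh=u$, so this solution depends on $z$.

By~\eqref{eq:rem}, $\Psi=Ju+o(|u|)$, where $J$ acts on $E_k$ as $J_k(\sigma,ikb)$ and
\[
J_k(\sigma,\lambda)=\Bigl(1-\frac{M_{\sigma,k}}{w_0+\lambda}\Bigr)\Bigl(1-\frac{(1-Q)M_{\sigma,k}}{w_0+\lambda}\Bigr)^{-1}\Big|_{E_k}.
\]
The function $\det J_k(\sigma,\cdot)$ is analytic on $\{\Re\lambda\ge0\}$ and tends to $1$ at infinity, uniformly in $\sigma$. Its zeros are exactly the eigenvalues of $\cL_{\sigma,k}$ in this half-plane: if $g$ is an eigenfunction, then $Qg$ is a nonzero null vector of $J_k$, and the converse is clear from the formula.

Take $D=[0,1]\times[-b_0,b_0]$ with $b_0$ large. By Step~1, $J$ is invertible on $\partial D$. Let $m_k$ be the winding number of $\det J_k(\sigma,ikb)$ along $\partial D$. There are no zeros at $\sigma=0$. By the argument principle, for a suitable orientation independent of $k$, the integer $m_k$ counts the zeros of $\det J_k(1,\cdot)$ in the right half-plane. Thus $m_k\ge0$ for all $k$ and $m_n\ge1$, so
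\begin{equation}\label{eq:index}
\textstyle\sum_km_k/k>0 .
\end{equation}

\paragraph{Step 4: the topological obstruction.}
We claim that for every small $r>0$, $\Psi$ vanishes somewhere on $D\times\{|u|=r\}$, where $|\cdot|$ is the $L^2$ norm. Let $N_k=\dim_{\mathbb C}E_k$ and $N=\sum N_k$. Choose complex coordinates on $E$, the $j$th of which has $z$-frequency $k_j$. For $\zeta\in S^{2N-1}\subset\mathbb C^N$, let $\iota(\zeta)$ be the positive multiple of $(\zeta_j^{k_j})_j$ with norm $r$. The map $\iota$ intertwines multiplication by $e^{i\vartheta}$ with translation by $\vartheta$.

View $S^2$ as the union of two copies of $D$. Let $\mathcal E_k\to S^2$ be the bundle with fibre $E_k$ and clutching function $J_k|_{\partial D}$; its degree is $m_k$, up to a common sign. Sections of the line bundle $\mathcal O(k)\to\mathbb{CP}^{N-1}$ are the functions on $S^{2N-1}$ that satisfy $g(e^{i\vartheta}\zeta)=e^{ik\vartheta}g(\zeta)$. Consider the rank-$N$ bundle
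\[
\mathcal E=\bigoplus_k\mathcal E_k\otimes\mathcal O(k)\longrightarrow S^2\times\mathbb{CP}^{N-1}.
\]
Suppose the claim fails. Then $\Psi(\sigma,b,\iota(\zeta))$ is a nowhere vanishing section of $\mathcal E$ over one copy of $D$, and $\iota(\zeta)$ is one over the other. On $\partial D$ we have $|\Psi-J\iota|<|J\iota|$ for small $r$. Linear interpolation in a collar therefore glues them into a nowhere vanishing section. The top Chern class of $\mathcal E$ must then vanish.

Let $\mathsf x$ and $\mathsf y$ be the generators of the second cohomology of $\mathbb{CP}^{N-1}$ and $S^2$, so that $\mathsf x^N=\mathsf y^2=0$. The top Chern class is
\[
\prod_k(k\mathsf x+m_k\mathsf y)(k\mathsf x)^{N_k-1}=\Bigl(\prod_kk^{N_k}\Bigr)\Bigl(\sum_k\frac{m_k}k\Bigr)\mathsf x^{N-1}\mathsf y,
\]
where $k$ runs over the indices with $N_k\ge1$. This is nonzero by~\eqref{eq:index}, which proves the claim.

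We obtain $z$-dependent solutions $(\sigma_j,b_j,h_j)$ of~\eqref{eq:mod} with $h_j\to0$ in $C^\ell$. Along a subsequence, $\sigma_j\to\sigma_*$. By elliptic regularity, $\Delta p[h_j]\to0$ in $C^\ell$.

\paragraph{Step 5: absorbing the extra potential.}
For mean-zero $g\in C^\ell(\T^{d-1})$, let $\mathcal U(g)=\int w(s)\log\sP_se^g\,\dd s$ and
\[
\mathcal V(g)=-\Delta\mathcal U(g)=w_0g-\int\log\sP_se^g\,\nu(\dd s)+\int w(s)|\nabla\log\sP_se^g|^2\dd s .
\]
As in Step~2, $\mathcal V/w_0$ is the identity plus a continuous compact map on this space. We distinguish two cases.

Suppose that $\mathcal V$ is injective on no ball around $\sigma_*a$. Then there are $g_1\ne g_2$, arbitrarily close to $\sigma_*a$, such that $\mathcal U(g_1)-\mathcal U(g_2)$ is constant. The density $\rho\propto e^{g_1}$ has zero velocity for the target $\rho^\star\propto e^{g_2}$. Theorem~\ref{thm:wave} holds with $b=0$.

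Otherwise we use Schauder's invariance of domain~\cite{deimling}: an injective compact perturbation of the identity, defined on an open subset of a Banach space, is an open map. For large $j$ it gives $a_j^\star\to\sigma_*a$ with $\mathcal V(a_j^\star)=\mathcal V(\sigma_ja)+\Delta p[h_j]$. Equivalently, $\nabla\mathcal U(a_j^\star)=\nabla\mathcal U(\sigma_ja)-\nabla p[h_j]$. Therefore
\[
F[h_j]=\int w(s)\nabla\log\frac{\sP_se^{\sigma_ja+h_j}}{\sP_se^{a_j^\star}}\,\dd s
\]
is the multihead field of $\rho\propto e^{\sigma_ja+h_j}$ for the target $\rho^\star\propto e^{a_j^\star}$. This target is independent of $z$ and $\rho$ is not, so they are distinct. By~\eqref{eq:wave} and translation invariance in $z$, the density $\rho(x',z+b_jt)$ solves~\eqref{eq:flow}. Taking $j$ large proves Theorem~\ref{thm:wave}.\qed

\section{Proof of Proposition~\ref{prop:transport}}\label{app:transport}

Let $f=\rho/\rho^\star$ and $f_s=K_sf$. The flux associated with~\eqref{eq:tr} is
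\[
\rho W^{\rm tr}=\rho^\star\int w(s)(D\Xi_s)^{-1}(\nabla f_s)\circ\Xi_s\,\dd s .
\]
The diffeomorphism $\Xi_s$ pushes $\rho^\star$ to $\sP_s\rho^\star$. A change of variables and the identity $\partial_sf_s=\Delta f_s+2c_s\cdot\nabla f_s$ give
\[
\frac1{\rho^\star}\nabla\cdot\bigl(\rho^\star(D\Xi_s)^{-1}(\nabla f_s)\circ\Xi_s\bigr)=(\Delta f_s+c_s\cdot\nabla f_s)\circ\Xi_s=\partial_s(f_s\circ\Xi_s).
\]
The flow is therefore the linear equation
\[
\partial_tf=\int\bigl((K_sf)\circ\Xi_s-f\bigr)\,\nu(\dd s).
\]
Its generator is Markov and bounded on every $C^\ell$. This gives a unique global smooth positive solution.

The law $(f_s\circ\Xi_s)\rho^\star$ has relative entropy $\KL(\sP_s\rho\mid\sP_s\rho^\star)$ with respect to $\rho^\star$. By convexity of $r\log r$,
\[
\frac{\dd}{\dd t}\KL(\rho_t\mid\rho^\star)\le\int\bigl(\KL(\sP_s\rho_t\mid\sP_s\rho^\star)-\KL(\rho_t\mid\rho^\star)\bigr)\,\nu(\dd s).
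\]
Finally, $\sP_s$ is a mixture of uniform resampling, with probability $m_s$, and another Markov kernel. Joint convexity and data processing give $\KL(\sP_s\rho\mid\sP_s\rho^\star)\le(1-m_s)\KL(\rho\mid\rho^\star)$. Gronwall's lemma concludes.\qed

\end{document}
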